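\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SHAP}{\mathrm{SHAP}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sd}{\mathrm{sd}}
\DeclareMathOperator*{\avg}{avg}

\title{Consistent feature attributions that contradict SHAP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main reason given for trusting SHAP values is a uniqueness theorem: no other symmetric attribution method is both consistent and locally accurate. That theorem requires the attributions to add up to the prediction exactly. Here we show that, for $M$ features and outputs in $[0,1]$, it fails completely once the sum may be off by $\exp(-cM^{1/5})$. There is an exactly consistent and exactly symmetric method with this accuracy that gives a feature of a classification tree an attribution near $+1$ where SHAP gives one near $-1$. These are the two extreme values possible. We also determine what the axioms still force. For every periodic reweighting of the coalition sizes in Shapley's formula, we find its limiting distance to the nearest such method. For every marginal contribution that is periodic in the coalition size, we find the limiting interval of attainable attributions. Both answers are the same for all tolerances between $\exp(-cM^{1/5})$ and $o(1)$. With true conditional expectations the failure already occurs for a decision stump. In contrast, uniqueness is robust for the set function used by Tree SHAP on forests of polynomial size.
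\end{abstract}

\section{Introduction}

Feature attributions can rarely be checked against a ground truth, so the case for a method usually rests on axioms. \citet{ll17b} showed that the classical importance measures for tree ensembles are \emph{inconsistent}: a feature can receive less credit when its effect grows. They proposed Tree SHAP as the replacement, because SHAP values are the only consistent attributions that add up to the prediction \citep{young,ll17a}.

This argument says nothing about a consistent method whose attributions add up to the prediction to many decimal places. No user would reject such a method. For the axioms to justify SHAP over it, one needs a robust theorem, saying that a consistent and nearly accurate method is nearly SHAP.

We show that for bounded models there is no such theorem that is uniform in the number of features. The disagreement with SHAP can be almost twice the output range of the model, while the error in the sum is smaller than any inverse polynomial in the number of features. The reason is that a few features can be paid very differently from SHAP, and the cost can be spread over all the others with great precision. This can be done without any loss of consistency.

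Whether this affects a tree ensemble depends on how missing features are treated. With true conditional expectations it affects the simplest tree there is. With the estimator inside Tree SHAP it requires very large forests.

We begin with the exact uniqueness theorem and earlier work (Section~\ref{sec:current}). We then describe what the axioms force when local accuracy is approximate (Section~\ref{sec:main}), and construct the methods that attain these limits (Section~\ref{sec:balance}). Last, we work out the consequences for trees (Section~\ref{sec:trees}).

\section{Current uniqueness theorems require exact local accuracy}
\label{sec:current}

Let $N=\{1,\dots,M\}$. A prediction $f(x)$ is explained through a set function $v(S)=f_x(S)$, the expected output when only the features in $S$ are known. We scale outputs to $[0,1]$, and call any function $v:2^N\to[0,1]$ a \emph{game}. The marginal contribution of feature $i$ is
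\[
\partial_iv(S)=v(S\cup\{i\})-v(S),\qquad S\subseteq N\setminus\{i\}.
\]
Let $\mu_p$ be the law of a random set that contains each element independently with probability $p$. For a function $g$ on the subsets of $N\setminus\{i\}$, write
\begin{equation}
\label{eq:avg}
\langle g\rangle=\frac1M\sum_{s=0}^{M-1}\avg_{|S|=s}g(S)=\int_0^1\E_{S\sim\mu_p}\,g(S)\,dp .
\end{equation}
The integral form is due to \citet{owen}. The SHAP value of feature $i$ is $\SHAP_i(v)=\langle\partial_iv\rangle$.

\begin{definition}
An attribution method assigns a vector $\phi(v)\in\mathbb{R}^M$ to every game. It is \textbf{admissible} if the following hold exactly.
\begin{itemize}
\item Symmetry: permuting the features of $v$ permutes $\phi(v)$ in the same way.
\item Consistency: if $\partial_iu\le\partial_iv$ pointwise, then $\phi_i(u)\le\phi_i(v)$.
\item Dummy: if $\partial_iv$ is a constant $a$, then $\phi_i(v)=a$.
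\end{itemize}
It is \textbf{$\varepsilon$-accurate} if $|\err(v)|\le\varepsilon$ for every game, where
\[
\err(v)=\sum_i\phi_i(v)-\bigl(v(N)-v(\emptyset)\bigr).
\]
\end{definition}

For an admissible method, $\phi_i(v)$ depends only on $\partial_iv$ and lies between its minimum and maximum. In particular it lies in $[-1,1]$. Symmetry is not among the properties listed by \citet{ll17b}, but uniqueness needs it, since adding the features in one fixed order satisfies everything else.

\citet{young} proved that symmetry, consistency and $\varepsilon=0$ characterize the Shapley value. \citet{neyman} and \citet{pinter} extended this to smaller classes of games, and \citet{basteck} gave related characterizations by immunity to manipulation. All of these assume $\varepsilon=0$. At the other extreme, dropping local accuracy admits arbitrary weightings of the coalition sizes \citep{dnw,weber}. Closest to our question, \citet{aguiar} measure and decompose the distance from observed payoffs to the Shapley value. \citet{yan} bound the effect of errors in the game, with the method held fixed. In social choice, Arrow's theorem has a robust form that is uniform in the number of voters \citep{mossel}. We know of no published result of either sign on the corresponding question for Young's theorem.

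The following classifier will be our running example. Fix $n\ge2$, and let $g_n(s)=1$ if $(s\bmod n^2)<n$ and $g_n(s)=-1$ otherwise. Define
\begin{equation}
\label{eq:window}
v_n(S)=\begin{cases}\mathbf 1[1\in S]&\text{if } g_n(|S\setminus\{1\}|)=1,\\ \mathbf 1[1\notin S]&\text{otherwise.}\end{cases}
\end{equation}
Then $\partial_1v_n(S)=g_n(|S|)$, so $\SHAP_1(v_n)\to-1+2/n$ as $M\to\infty$. We will see that an admissible and nearly accurate method can give this feature any value between that and $1-1/n$.

\section{SHAP values are not the only nearly accurate consistent attributions}
\label{sec:main}

Equation~\ref{eq:avg} gives every coalition size the same weight. Let $P:\mathbb Z\to[0,\infty)$ have period $m$ and mean one, and define
\[
W_i(v)=\bigl\langle P(|S|)\,\partial_iv(S)\bigr\rangle,\qquad
\tau=\frac1{2m}\sum_{s=1}^m|P(s)-P(s-1)| .
\]
The attribution $W$ is consistent and symmetric, but its error in local accuracy can be of order $M$. The number $\tau$ measures how abruptly the weights change. It can be small even when $P$ ignores almost all coalition sizes. Our main result is that $\tau$ is precisely the price of making $W$ nearly accurate.

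\begin{theorem}
\label{thm:main}
Fix $P$ and $\eta>0$. There is $c>0$ such that for all large $M$ some admissible, $\exp(-cM^{1/5})$-accurate method $\phi$ satisfies
\[
|\phi_i(v)-W_i(v)|\le\tau+\eta\qquad\text{for every game $v$ and every feature $i$.}
\]
Conversely, for every symmetric $\varepsilon$-accurate method there is a game with $W_i(v)-\phi_i(v)\ge\tau-(C+\varepsilon)/M$, where $C$ depends only on $P$.
\end{theorem}

For the converse, take $v(S)=u(|S|)$ with $u(s)=\mathbf 1[P(s-1)>P(s)]$. Symmetry gives $\phi_i(v)\le(1+\varepsilon)/M$. Summation by parts gives
\[
W_i(v)=\frac1M\sum_{s=0}^{M-1}u(s)\bigl(P(s-1)-P(s)\bigr)+O(1/M)=\tau+O(1/M).
\]
The construction is given in Section~\ref{sec:balance}.

Theorem~\ref{thm:main} lets us find all the attributions that the axioms allow in a class of games containing the running example. Let $g:\mathbb Z\to[-1,1]$ have period $m$ and mean $\bar g$. For an interval $I$ of integers write $g(I)=\sum_{s\in I}g(s)$, and set
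\[
a^+(g)=\max\Bigl\{\bar g,\ \max_{1\le|I|<m}\frac{g(I)-1}{|I|}\Bigr\},\qquad a^-(g)=-a^+(-g).
\]

\begin{theorem}
\label{thm:range}
Let $v$ be a game with $\partial_1v(S)=g(|S|)$.
\begin{enumerate}
\item[(a)] Every admissible $\varepsilon$-accurate method satisfies
\[
a^-(g)-3\varepsilon-1/M\le\phi_1(v)\le a^+(g)+3\varepsilon+1/M.
\]
\item[(b)] If $a^-(g)<a<a^+(g)$, there is $c>0$ such that for all large $M$ some admissible, $\exp(-cM^{1/5})$-accurate method has $\phi_1(v)=a$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We compare $v$ with a fully symmetric game, as in the proof of Young's theorem by \citet{pinter}. Any function $h$ from the subsets of $N\setminus\{1\}$ to $[-1,1]$ is the marginal contribution of feature 1 in the game
\[
v_h(S)=\mathbf 1[1\in S]\,h_+(S\setminus\{1\})+\mathbf 1[1\notin S]\,h_-(S),
\]
where $h_\pm$ are its positive and negative parts. Write $F(h)=\phi_1(v_h)$, which is monotone in $h$. If $0\le b\le1$ and $h+b\le1$, then $v_h+b\mathbf 1[1\in S]$ is also a game, and only the marginal contribution of feature 1 has changed. Applying $\varepsilon$-accuracy to both games gives
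\begin{equation}
\label{eq:shift}
|F(h+b)-F(h)-b|\le2\varepsilon .
\end{equation}

Put $a=a^+(g)\in[-1,1]$ and $u(s)=\max_{r\ge0}\sum_{j=s-r}^{s-1}(g(j)-a)$. Every interval splits into full periods and a shorter remainder, so $0\le u\le1$ by the definition of $a$. Also $u(s+1)\ge u(s)+g(s)-a$. The symmetric game $u(|S|)$ therefore has a marginal contribution $h\ge g-a$, and $F(h)\le(1+\varepsilon)/M$.

If $a\le0$, Equation~\ref{eq:shift} gives $F(g)\le F(g-a)+a+2\varepsilon\le F(h)+a+2\varepsilon$. If $a>0$, let $h'=\max(g-a,-1)$. Then $h'\le h$ and $g\le h'+a\le1$, so again $F(g)\le F(h'+a)\le F(h)+a+2\varepsilon$. The lower bound follows by considering the method $v\mapsto-\phi(1-v)$.

(b) For $1\le|I|<m$, let $P$ equal $m/|I|$ on $I+m\mathbb Z$ and zero elsewhere. Then $\tau=1/|I|$ and $W_1(v)=g(I)/|I|+O(1/M)$. Theorem~\ref{thm:main} gives a method with
\[
\frac{g(I)-1}{|I|}-2\eta\le\phi_1(v)\le\frac{g(I)+1}{|I|}+2\eta
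\]
for large $M$. SHAP itself gives $\bar g+O(1/M)$. So one of these methods exceeds $a$ and one falls below it. Admissibility and $\varepsilon$-accuracy are preserved by convex combinations.
\end{proof}

For the classifier in Equation~\ref{eq:window} we have $a^+(g_n)\ge1-1/n$, so the disagreement with SHAP approaches $2$ as $n$ grows. No two admissible methods can disagree by more.

The same failure occurs if the small error is placed in consistency. Subtracting $\err(v)/M$ from every attribution gives a symmetric and exactly accurate method that violates consistency and the dummy property by at most $2\exp(-cM^{1/5})/M$.

\section{Balancing: Restoring local accuracy to a reweighted attribution}
\label{sec:balance}

We would like to give feature $i$ its SHAP value plus the part of $W_i-\SHAP_i$ that exceeds $\tau$ in absolute value, and charge that amount to the other features. Two problems stand in the way:
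\begin{enumerate}
\item The charge to feature $j$ may depend only on $\partial_jv$, which does not determine what feature $i$ receives.
\item The payments and charges must cancel to very high precision, for every game.
\end{enumerate}
Section~\ref{sec:read} solves the first problem with a statistic that all members of a group of features can compute. Section~\ref{sec:extra} solves the second by extrapolating over group sizes. Section~\ref{sec:method} assembles the method.

We may assume $\eta\le1$. Set
\[
\Lambda=1+\max P,\quad \delta=\frac{\eta}{20\Lambda},\quad H=\Bigl\lceil1+\frac{4\Lambda}{\delta}\Bigr\rceil,\quad k=\Bigl\lfloor\Bigl(\frac{M}{512H^2}\Bigr)^{1/5}\Bigr\rfloor,\quad t=\frac1k .
\]
Note that $\Lambda\ge2$ and $\tau\le1$. In this section $M$ is large, and the constants $c,C>0$ depend only on $P$ and $\eta$. The random set $A$ has law $\mu_t$, and $\sd$ is the standard deviation over $A$.

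Let $\chi^p_R(S)=\prod_{j\in R}(\mathbf 1[j\in S]-p)/\sqrt{p(1-p)}$ be the orthonormal basis for $\mu_p$. We use the hypercontractive inequality \citep[Chapter 10]{odonnell} in the following form. If $1<q<2$, $\rho\ge0$ and $\rho^2\le(q-1)\min(p,1-p)$, then every $u=\sum_R\hat u(R)\chi_R^p$ satisfies
\begin{equation}
\label{eq:hyper}
\sum_R\rho^{2|R|}|\hat u(R)|^2\le\|u\|_{L^q(\mu_p)}^2 .
\end{equation}
This also holds for complex $u$, because the noise operator is positive.

\subsection{Reading the reweighting from a group of features}
\label{sec:read}

For $g$ on the subsets of $N\setminus\{i\}$, let
\[
\ell(g)=\int_\delta^{1-\delta}\E_{S\sim\mu_p}\bigl[(P(|S|)-1)\,g(S)\bigr]dp .
\]
Since $-1\le P-1\le\Lambda$, every game satisfies
\begin{equation}
\label{eq:ell}
|\ell(\partial_iv)|\le\Lambda,\qquad|\ell(\partial_iv)-(W_i(v)-\SHAP_i(v))|\le2\delta\Lambda ,
\end{equation}
and $-\langle g\rangle\le\ell(g)\le\Lambda\langle g\rangle$ whenever $g\ge0$.

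\begin{lemma}
\label{lem:read}
There are real numbers $y_v(B)$, for $B\subseteq N$, that are linear in $v$ and unchanged when $v$ and $B$ are permuted together, with the following properties.
\begin{enumerate}
\item[(a)] For every game, $|\E\,y_v(A)|\le\tau+\delta$ and $\sd\,y_v(A)\le\delta$.
\item[(b)] For every real set function $v$ such that $g=\partial_iv$ satisfies $|g|\le2$,
\[
\E\,y_v(A\cup\{i\})=\ell(g),\qquad\sd\,y_v(A\cup\{i\})\le\delta\langle|g|\rangle+\varepsilon_1,
\]
where $\varepsilon_1=e^{-k/C}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand $P(s)-1=\sum_\zeta a_\zeta\zeta^s$ over the $m$-th roots of unity $\zeta\ne1$. For each such $\zeta$ and each $p\in[\delta,1-\delta]$, define three complex measures on $\{0,1\}$ by their masses at $0$ and $1$:
\[
\gamma=(1-p,\ p\zeta),\qquad\alpha=\frac{(-1,\ 1)}{\zeta^{-1}-1},\qquad\beta=\frac{\gamma-t\alpha}{1-t}.
\]
Let $u$ be a function on the subsets of a ground set $J$, identified with $\{0,1\}^J$. For $B\subseteq J$, let $Y_u(B)$ be the integral of $u$ against the product measure with factor $\alpha$ on $B$ and $\beta$ on $J\setminus B$. Define, with $J=N$,
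\[
y_v(B)=\operatorname{Re}\sum_\zeta a_\zeta(\zeta^{-1}-1)\int_\delta^{1-\delta}Y_v(B)\,dp .
\]
Integrating coordinate $i$ against $\alpha$ takes a difference. Hence, with $J=N\setminus\{i\}$,
\begin{equation}
\label{eq:yi}
y_v(B\cup\{i\})=\operatorname{Re}\sum_\zeta a_\zeta\int_\delta^{1-\delta}Y_{\partial_iv}(B\setminus\{i\})\,dp .
\end{equation}

We now compute the mean and variance of $Y_u(A)$. The factor at coordinate $j$ is
\[
\gamma+\sqrt{t/(1-t)}\;\chi^t_{\{j\}}(A)\,(\alpha-\gamma).
\]
The function $\alpha/\gamma-1$ has mean zero under the law $(1-p,p)$. It therefore equals $\sigma\chi^p_{\{j\}}$ for a complex number $\sigma$ with $|\sigma|\le C$. Put $\rho=\sigma\sqrt{t/(1-t)}$ and $u^*(S)=\zeta^{|S|}u(S)$. Expanding the product gives
\[
Y_u(A)=\sum_{R\subseteq J}\rho^{|R|}\,\widehat{u^*}(R)\,\chi^t_R(A),
\]
where the coefficients of $u^*$ are taken under $\mu_p$. In particular $\E\,Y_u(A)=\E_{\mu_p}u^*$.

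Let $\delta'=\delta/(3+3\sum_\zeta|a_\zeta|)$. Since $|\rho|^2\le Ct$, we can choose $q=1+Ct$ so that Equation~\ref{eq:hyper} applies with parameter $|\rho|/\delta'$. This gives
\begin{equation}
\label{eq:sd}
\sd\,Y_u(A)\le\delta'\Bigl(\sum_R(|\rho|/\delta')^{2|R|}|\widehat{u^*}(R)|^2\Bigr)^{1/2}\le\delta'\|u\|_{L^q(\mu_p)} .
\end{equation}

For (a), Equation~\ref{eq:sd} and the triangle inequality give $\sd\,y_v(A)\le2\delta'\sum_\zeta|a_\zeta|\le\delta$. The mean is
\[
\E\,y_v(A)=\int_\delta^{1-\delta}\E_{\mu_p}\bigl[v(S)\bigl(P(|S|-1)-P(|S|)\bigr)\bigr]dp .
\]
The law of $|S|\bmod m$ tends to the uniform law, uniformly in $p\in[\delta,1-\delta]$. Under that law the positive and negative parts of $P(s-1)-P(s)$ both have mean $\tau$. Since $0\le v\le1$, we get $|\E\,y_v(A)|\le\tau+o(1)$.

For (b), Equation~\ref{eq:yi} shows that the mean is $\ell(g)$. Let $z=\|g\|_{L^1(\mu_p)}/2\in[0,1]$. Then
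\[
\|g\|_{L^q(\mu_p)}\le2z^{1/q}\le2z^{2-q}\le2ez+2e^{1-1/(q-1)},
\]
where the last step follows by separating the cases $z\ge e^{-1/(q-1)}$ and $z<e^{-1/(q-1)}$. Insert this in Equation~\ref{eq:sd}, sum over $\zeta$, and integrate over $p$ using Equation~\ref{eq:avg}.
\end{proof}

\subsection{Cancelling payments to within $2^{-\Omega(k)}$}
\label{sec:extra}

We extrapolate to group size zero from the sizes $b_0=1$ and $b_j=Hj^2$, $1\le j\le k$. Quadratically spaced nodes keep the weights bounded, an idea we take from the dual polynomial of \citet{spalek}. Let $\omega_0,\dots,\omega_k$ be the Lagrange weights, so that $\sum_j\omega_j\pi(b_j)=\pi(0)$ for every polynomial $\pi$ of degree at most $k$. For $j\ge1$,
\[
|\omega_j|=\frac1{Hj^2-1}\prod_{\substack{1\le r\le k\\ r\ne j}}\frac{r^2}{|r^2-j^2|}=\frac1{Hj^2-1}\cdot\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}\le\frac2{(H-1)j^2}.
\]
The weights sum to one, so
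\begin{equation}
\label{eq:weights}
\sum_{j\ge1}|\omega_j|\le\delta/\Lambda,\qquad|\omega_0-1|\le\delta/\Lambda .
\end{equation}

\begin{lemma}
\label{lem:extra}
Let $h:2^N\to[-\Lambda,\Lambda]$ be arbitrary and let $X(B)=\E\,h(A\cup B)$. Let $\theta$ be a polynomial of degree at most $k$ such that the coefficients of $z\mapsto\theta(\Lambda z)$ have absolute sum at most $\Lambda2^k$. Then $\Psi(b)=\avg_{|B|=b}\theta(X(B))$ satisfies
\[
\Bigl|\sum_{j=0}^k\omega_j\Psi(b_j)-\Psi(0)\Bigr|\le2\Lambda2^{-k}.
\]
\end{lemma}

\begin{proof}
For disjoint sets $Q$ and $B$, write $\Delta_QF(B)=\sum_{R\subseteq Q}(-1)^{|Q\setminus R|}F(B\cup R)$. M\"obius inversion gives
\begin{equation}
\label{eq:newton}
\Psi(b)=\sum_{l\ge0}\binom bl\kappa_l,\qquad\kappa_l=\avg_{|J|=l}\Delta_J(\theta\circ X)(\emptyset).
\end{equation}
We bound $\kappa_l$ for $1\le l\le M/2$. Write $x=X/\Lambda$.

Fix $B$, and let $h_B(A)=h(A\cup B)/\Lambda$, a function on the subsets of $N\setminus B$. Its coefficients under $\mu_t$ satisfy $\Delta_Qx(B)=((1-t)/t)^{|Q|/2}\,\widehat{h_B}(Q)$. Since $|h_B|\le1$, Parseval's identity and the Cauchy--Schwarz inequality give, whenever $|B|+n\le l$,
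\begin{equation}
\label{eq:one}
\avg_{Q\subseteq N\setminus B,\ |Q|=n}|\Delta_Qx(B)|\le k^{n/2}\binom{M-|B|}{n}^{-1/2}\le n!\Bigl(\frac{2k}M\Bigr)^{n/2}.
\end{equation}
This bound is uniform in $B$, which is why we need $h$ to be bounded.

For $1\le d\le k$, the product rule for differences reads
\[
\Delta_J(x^d)(\emptyset)=\sum_{J=Q_1\sqcup\dots\sqcup Q_d}\ \prod_{r=1}^d\Delta_{Q_r}x(Q_1\cup\dots\cup Q_{r-1}),
\]
where the sum is over ordered partitions with empty parts allowed. There are at most $2^{l+k}$ choices of the sizes $n_r=|Q_r|$. Fix one and average over $J$. The result is $l!/\prod_rn_r!$ times the expectation of the product over a uniformly random sequence of disjoint sets of these sizes. The $r$-th factor depends only on $Q_1,\dots,Q_r$. So we can apply Equation~\ref{eq:one} to $Q_d$, then to $Q_{d-1}$, and so on, which bounds the contribution by $l!\,(2k/M)^{l/2}$. Summing over the sizes and over the monomials of $\theta$,
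\[
|\kappa_l|\le\Lambda\,4^k\,2^l\,l!\,(2k/M)^{l/2}.
\]

For $b\le Hk^2$ we have $b\le M/2$ and $2b\sqrt{2k/M}\le1/8$, by the choice of $k$. Hence
\[
\sum_{l>k}\binom bl|\kappa_l|\le\Lambda4^k\sum_{l>k}8^{-l}\le\Lambda2^{-k}.
\]
The terms of Equation~\ref{eq:newton} with $l\le k$ form a polynomial in $b$ of degree at most $k$, whose value at zero is $\Psi(0)$. The weights reproduce that value exactly, and $\sum_j|\omega_j|\le2$.
\end{proof}

\subsection{The balanced method}
\label{sec:method}

Let $\theta_0(z)=\operatorname{sign}(z)\,(|z|-\tau-3\delta)_+$. For $|z|\le\Lambda$ let $\theta(z)=\E\,\theta_0(\bar Z)$, where $\bar Z$ is the average of $k$ independent variables with values $\pm\Lambda$ and mean $z$. This is the Bernstein polynomial of $\theta_0$, and it has four properties.
\begin{itemize}
\item It is nondecreasing and 1-Lipschitz, by a monotone coupling, and $|\theta|\le\Lambda$.
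\item $|\theta(z)-z|\le\tau+4\delta$, because $|\theta-\theta_0|\le\Lambda/\sqrt k$.
\item $|\theta(z)|\le2\Lambda e^{-k\delta^2/(2\Lambda^2)}$ when $|z|\le\tau+2\delta$, by Hoeffding's inequality.
\item It satisfies the coefficient bound of Lemma~\ref{lem:extra}, because the coefficients of each $2^{-k}(1+z)^j(1-z)^{k-j}$ have absolute sum at most one.
\end{itemize}
For a game $v$, let $h_v$ be $y_v$ clipped to $[-\Lambda,\Lambda]$, and let $X_v(B)=\E\,h_v(A\cup B)$. Define
\[
\Gamma_i(v)=\sum_{j=0}^k\omega_j\avg_{B\ni i,\ |B|=b_j}\theta(X_v(B)),\qquad
\psi_i(v)=\SHAP_i(v)+\frac{\Gamma_i(v)}{1+6\delta}.
\]
The method $\psi$ is symmetric. We check that it is close to $W$, nearly accurate and nearly consistent, and then repair it.

\paragraph{Closeness to $W$.}
Clipping is 1-Lipschitz and fixes $\ell(\partial_iv)$. So Lemma~\ref{lem:read}(b) gives $|X_v(\{i\})-\ell(\partial_iv)|\le2\delta$. By Equation~\ref{eq:weights}, $|\Gamma_i(v)-\theta(X_v(\{i\}))|\le2\delta$. Dividing by $1+6\delta$ changes $\Gamma_i$ by at most $12\delta\Lambda$. Together with Equation~\ref{eq:ell} and the second property of $\theta$, this gives
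\begin{equation}
\label{eq:close}
|\psi_i(v)-W_i(v)|\le\tau+8\delta+14\delta\Lambda\le\tau+18\delta\Lambda .
\end{equation}

\paragraph{Near accuracy.}
A uniformly random $b$-set containing a uniformly random feature is a uniformly random $b$-set. So $\sum_i\Gamma_i(v)=M\sum_j\omega_j\Psi(b_j)$, with $\Psi$ as in Lemma~\ref{lem:extra} for $h=h_v$. Lemma~\ref{lem:read}(a) gives $|X_v(\emptyset)|\le\tau+2\delta$. Hence $\Psi(0)=\theta(X_v(\emptyset))$ is exponentially small in $k$. By Lemma~\ref{lem:extra}, $\psi$ is $e^{-ck}$-accurate.

\paragraph{Near consistency.}
Suppose $g=\partial_iv-\partial_iu\ge0$ for two games $u,v$. Put $G=\langle g\rangle$, and let $Z(B)=y_{v-u}(B\cup\{i\})$ for $B\subseteq N\setminus\{i\}$. In this paragraph $A$ is a random subset of $N\setminus\{i\}$. By Lemma~\ref{lem:read}(b),
\[
-G\le\E\,Z(A)\le\Lambda G,\qquad\sd\,Z(A)\le\delta G+\varepsilon_1 .
\]
Clipping and $\theta$ are both nondecreasing and 1-Lipschitz. For the term $j=0$ this gives
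\[
\theta(X_v(\{i\}))-\theta(X_u(\{i\}))\ge-\E\,Z(A)_-\ge-(1+\delta)G-\varepsilon_1 .
\]
For $j\ge1$, the average in $\Gamma_i$ changes by at most $\E|Z(A\cup B')|$, where $B'$ is a uniformly random subset of $N\setminus\{i\}$ of size $b=b_j-1$. The law of $A\cup B'$ has density $\avg_{B'}t^{-b}\mathbf 1[B'\subseteq A]$ with respect to $\mu_t$. With $B''$ an independent copy of $B'$, the second moment of this density is
\[
\E\,k^{|B'\cap B''|}\le\sum_{n=0}^b\binom bn\Bigl(\frac{kb}{M-1}\Bigr)^n\le\exp\Bigl(\frac{kb^2}{M-1}\Bigr)\le e .
\]
By Cauchy--Schwarz, $\E|Z(A\cup B')|\le2((\Lambda+\delta)G+\varepsilon_1)$. Equation~\ref{eq:weights} now gives
\[
\Gamma_i(v)-\Gamma_i(u)\ge-(1+6\delta)G-3\varepsilon_1 .
\]
Since $\SHAP_i(v)-\SHAP_i(u)=G$, we conclude that $\psi_i(u)\le\psi_i(v)+3\varepsilon_1$.

\begin{lemma}
\label{lem:repair}
Let $\psi$ be symmetric and $\varepsilon$-accurate, and suppose that $\partial_iu\le\partial_iv$ implies $\psi_i(u)\le\psi_i(v)+\varepsilon$. Then some admissible, $5M^2\varepsilon$-accurate method $\phi$ satisfies $|\phi_i(v)-\psi_i(v)|\le4M\varepsilon$ for all $v$ and $i$.
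\end{lemma}

\begin{proof}
Let $\psi_i'(v)$ be the supremum of $\psi_i(u)$ over all games $u$ with $\partial_iu\le\partial_iv$. This method is symmetric and consistent. It satisfies $\psi_i\le\psi'_i\le\psi_i+\varepsilon$, so it is $(M+1)\varepsilon$-accurate.

Applying this to a constant game shows that $|\psi'_j(v)|\le2\varepsilon$ whenever $\partial_jv=0$. Applying it to a game that depends only on feature $i$ then shows that $|\psi'_i(v)-a|\le3M\varepsilon$ whenever $\partial_iv$ is a constant $a$. By consistency, $\psi_i'(v)$ is always within $3M\varepsilon$ of the interval $[\min\partial_iv,\max\partial_iv]$.

Let $\phi_i(v)$ be the median of $\min\partial_iv$, $\psi'_i(v)$ and $\max\partial_iv$. All three are consistent and symmetric, so $\phi$ is admissible. The stated bounds follow.
\end{proof}

Apply Lemma~\ref{lem:repair} with $\varepsilon=e^{-ck}$, for a small enough $c$. Since $k=\Theta(M^{1/5})$, the polynomial factors are absorbed by decreasing $c$. By Equation~\ref{eq:close} the resulting method is within $\tau+20\delta\Lambda=\tau+\eta$ of $W$. This proves Theorem~\ref{thm:main}.\qed

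\section{Consequences for tree ensembles}
\label{sec:trees}

\citet{ll17b} define $f_x(S)$ as the conditional expectation $\E[f(X)\mid X_S=x_S]$. Their Algorithm~1 estimates it by following $x$ at splits on features in $S$, and averaging the two children by their covers at all other splits. We call the result the \emph{cover game}. The two agree for independent features but not in general \citep{vdb}, and the axioms behave very differently on them.

\subsection{A deep tree and a stump}

Fix $n$, and let $\phi$ be the method of Theorem~\ref{thm:main} for the weighting $P$ that equals $n$ where $g_n=1$ and zero elsewhere. Here $\tau=1/n$. In both examples the features are binary and $x=(1,\dots,1)$.

First, write $v_n$ as a classification tree of depth $M$, and let the features be independent, each equal to one with probability $p$. As $p\to0$, the cover game and the conditional expectation both tend to $v_n$. Since $W$ and SHAP are continuous in the game, for large $M$ and then small $p$ we have
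\[
\SHAP_1\le-1+\tfrac2n+\eta,\qquad\phi_1\ge1-\tfrac1n-2\eta .
\]

Second, take the stump $f(X)=X_M$. Let $Z\sim\mu_p$ be the set of the first $M-1$ features that equal one. Given $Z$, let $X_M=1$ with probability $(1-p)v_n(Z)+p/2$, where $v_n$ is now defined on $M-1$ features. As $p\to0$, the conditional expectation tends to the game that equals $1$ if $M\in S$ and $v_n(S)$ otherwise. In that game $\partial_1v(S)=\mathbf 1[M\notin S]\,g_n(|S|)$. A random coalition of size $s$ avoids feature $M$ with probability $1-s/(M-1)$. So $\SHAP_1\to\bar g_n/2$ and $W_1\to1/2$ as $M\to\infty$. For large $M$ and then small $p$,
\[
\SHAP_1\le-\tfrac12+\tfrac1n+\eta,\qquad\phi_1\ge\tfrac12-\tfrac1n-2\eta .
\]
With true conditional expectations, a simple model is thus no protection.

\subsection{Forests of polynomial size}

\begin{theorem}
\label{thm:forest}
Let $v$ be the cover game of an average of $T$ trees, each with depth at most $D$ and at most $L$ leaves, with leaf values in $[0,1]$. Every admissible $\varepsilon$-accurate method satisfies
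\[
\sum_i|\phi_i(v)-\SHAP_i(v)|\le TL2^D\varepsilon .
\]
Moreover, for every feature $i$ and every integer $d\ge1$,
\[
|\phi_i(v)-\SHAP_i(v)|\le2TL(D+1)^d\varepsilon+\frac{4\ln(Ld)+2}{d}.
\]
\end{theorem}

\begin{proof}
We first make Young's induction quantitative, for an arbitrary game $v$. Let $\Pi_jv(S)=(v(S)-v(S\triangle\{j\}))/2$. For nonempty $B$, put $\Pi_B=\prod_{j\in B}\Pi_j$ and $v_B=\frac12+\Pi_Bv$, which is again a game. The function $\Pi_Bv(S)$ is $(-1)^{|S\cap B|}$ times a function of $S\setminus B$. By symmetry, the error $\phi_j(v_B)-\SHAP_j(v_B)$ therefore has a common value $e(B)$ for all $j\in B$. Since $\partial_j\Pi_j=\partial_j$, the error of a feature $j\notin B$ is $e(B\cup\{j\})$, and the error of feature $i$ on $v$ is $e(\{i\})$. Thus
\[
\err(v_B)=|B|\,e(B)+\sum_{j\notin B}e(B\cup\{j\}).
\]
Multiply by $(-1)^{|B|-1}/|B|$ and sum over $B\ni i$. Every $e(B)$ with $|B|\ge2$ cancels, leaving
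\[
\phi_i(v)-\SHAP_i(v)=\sum_{B\ni i}\frac{(-1)^{|B|-1}}{|B|}\,\err(v_B).
\]
By the dummy property, $\err(v_B)=0$ when $\Pi_Bv=0$. Hence
\begin{equation}
\label{eq:count}
\sum_i|\phi_i(v)-\SHAP_i(v)|\le\varepsilon\cdot\#\{B\ne\emptyset:\Pi_Bv\ne0\}.
\end{equation}
A cover game is a sum over leaves of functions that depend only on the features on the leaf's path. So $\Pi_Bv=0$ unless $B$ lies on one path, which proves the first bound.

For the second bound we sandwich $\partial_iv$ between simpler functions, a standard device in pseudorandomness \citep{bazzi}. Choose a default child at each node, independently and in proportion to the covers. Follow $x$ at splits on features in $S$ and the default child elsewhere. For fixed defaults, each tree becomes a decision tree in the bits $\mathbf 1[j\in S]$ with at most $L$ leaves, and we may remove repeated queries. The game $v$ is an average of these trees.

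Restrict each of them to $i\in S$ and to $i\notin S$, and cut both restrictions at depth $d$. Label the cut nodes $1$ in the first restriction and $0$ in the second. Recombining and averaging gives a game $v^+$ with $\partial_iv^+\ge\partial_iv$. We have $\Pi_Bv^+=0$ unless $B\setminus\{i\}$ consists of at most $d$ features on one original path. There are at most $2TL(D+1)^d$ such sets $B$.

Let $\lambda=\ln(Ld)/d$. For $p\in[\lambda,1-\lambda]$, a cut node is reached under $\mu_p$ with probability at most $L(1-\lambda)^d\le1/d$. By Equation~\ref{eq:avg}, $\SHAP_i(v^+)-\SHAP_i(v)\le2(2\lambda+1/d)$. Consistency gives $\phi_i(v)\le\phi_i(v^+)$, and Equation~\ref{eq:count} applied to $v^+$ completes the upper bound. The lower bound is the same with the labels exchanged.
\end{proof}

If $T$, $L$ and $D$ are polynomial in $M$, take $d=\lceil\ln^{3/2}M\rceil$. A tolerance of $\exp(-\ln^3M)$ then forces every attribution to within $o(1)$ of Tree SHAP, at any depth.

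\section{Conclusion}

We have shown that the uniqueness of SHAP values depends on local accuracy being exact. With an error of $\exp(-cM^{1/5})$, an exactly consistent and symmetric method can turn an almost maximally negative attribution into an almost maximally positive one. For periodic weightings and periodic marginal contributions, we found precisely which constraints remain in the limit. The axioms do robustly justify Tree SHAP on the cover games of forests of polynomial size. For true conditional expectations they fail to do so even on a stump.

Our construction is asymptotic and its constants are very large, so it makes no claim about models with a few hundred features. It also uses bounded outputs, in Lemma~\ref{lem:read}(a). Equation~\ref{eq:count} shows that a tolerance of $o(2^{-M})$ restores uniqueness in the limit for all games. Future directions include locating the threshold between that value and $\exp(-cM^{1/5})$, and finding the interval of attainable attributions for an arbitrary game.

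\end{document}
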